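# ONLINE SERVING WITH COSTLY ADAPTATION: A COUNTEREXAMPLE AND SHORT PROOFS OF CORRECTED REGRET BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online serving with costly adaptation, a learner routes requests between a large and a small model and may pay to fine-tune the small one. The main theorem of *Online Serving Problem with Costly Small-Model Adaptation* asserts regret $\widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega)$, where $B^\star$ counts the updates made by an offline oracle and $\omega$ is a detection window. We cannot give a simpler proof of this theorem, because **it is false as stated**. It fails for the proposed algorithm and for every other algorithm, even under the extra assumptions used in its proof. We prove two replacements by short, elementary arguments. First, a simpler algorithm attains the asserted bound with $B^\star$ replaced by the number of pre-convergence updates that the oracle does *not* make. Second, if the learner knows only that $B^\star\le B$, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\min\{KB,\sqrt{BT}\})$.

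## 1 INTRODUCTION

A small language model may become a cheap substitute for a large one after enough fine-tuning. A serving system must pay for that fine-tuning before it knows whether the small model will ever be good enough.

Anonymous (2027), called *the source* below, formalizes this problem with $T$ requests from $K$ clusters. Its Theorem 3 claims that an algorithm combining randomized optimistic fine-tuning, change detection and confidence bounds satisfies
$$\mathrm{Reg}(T)\le \widetilde O(\sqrt{KT})+O(B^\star)+O(K\omega). \tag{1}$$

The obstacle to (1) is that $B^\star$ omits the cost of discovering that fine-tuning is useless. Suppose the small model needs $T^{3/4}$ updates to draw level with the large one. If it then stops improving, we have $B^\star=0$, and (1) forbids making those updates. If it keeps improving, skipping them causes linear regret, which (1) also forbids. The two cases look identical until the updates have been made.

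This paper contains the following results.

- We disprove (1) for all algorithms. We also show that the source's algorithm has linear regret on an instance with $B^\star=O(T^{3/4})$, whatever its window and threshold (Theorem 1 and Corollary 2).
- Under the assumptions of the source's proof, we obtain (1) with $B^\star$ replaced by an *unused adaptation* term $U$. The algorithm trains until progress stops and then plays a two-armed bandit (Theorem 4).
- We determine the minimax regret under the constraint $B^\star\le B$, up to a factor $\sqrt{\log T}$ (Theorems 3 and 5).

The upper bounds are corrected statements about different algorithms. They do not prove the source's Theorem 3, and they use none of its lemmas.

### 1.1 Related Work

**Bandits with improving rewards.** Pairs of curves that agree until one flattens are a known source of hardness. They appear in the source's own Theorem 1 and in Fiandri et al. (2024, Theorem 4.3 and Corollary 4.4), who build on Metelli et al. (2022). Blum & Ravichandran (2024) hide one improving arm among truncated copies. Our instances adapt these constructions. The additional observation is that, when the curves separate at a time between $\sqrt T$ and $T$, the two possible mistakes have costs incompatible with (1).

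**The cost of adaptivity.** Low regret on easy instances often forces high regret on harder ones (Lattimore, 2015; Hadiji, 2019; Zhu & Nowak, 2020). Theorem 1 is a trade-off of this type. The bound in Theorem 5(b) has the same shape as the rate of Zhu & Nowak.

**Detection and serving.** Detecting convergence from two adjacent windows is an idea of Xia et al. (2024), which the source also uses. We compare window averages, following the slope estimator of Amichay & Mansour (2025). Our serving rule and its analysis are the standard confidence-bound method of Auer et al. (2002), and our restarts use the usual doubling trick.

## 2 PROBLEM SETUP

We use the source's model. The horizon $T\ge3$ is known. The clusters $k_1,\dots,k_T\in[K]$ of the requests are fixed in advance and revealed one at a time. Cluster $k$ occurs $T_k$ times. The available actions are $L$ (use the large model), $m$ (use the small model), and $F$ (use the large model and update the small model on the current cluster).

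### 2.1 Feedback and Loss Model

On a cluster $k$ that has received $n$ updates, the actions $L,m,F$ have mean losses
$$\ell_{L,k},\qquad M_k(n),\qquad \ell_{L,k}+c,$$
where $\ell_{L,k},M_k(n)\in[0,1]$ and $c>0$. The curve $M_k$ decreases strictly until an unknown index $\tau_k\ge0$ and is constant afterwards.

The learner observes its loss with additive noise. The $n$-th update also reveals a noisy value $Y_{k,n}$ of $M_k(n)$. Each noise term is centered and 1-sub-Gaussian given the history and the current action.

The source's Appendix B adds two assumptions. The curves are *linear-then-flat*, meaning $M_k(n)=\beta_k-\alpha_k\min\{n,\tau_k\}$. In addition, the window $\omega$ and threshold $\lambda$ satisfy
$$2\varepsilon_\omega<\lambda<\alpha_k(\omega+1)-2\varepsilon_\omega,\qquad \varepsilon_\omega=C\sqrt{\log(T/\delta)/\omega},\quad \delta=1/T, \tag{2}$$
for an absolute constant $C$. Our counterexample satisfies both.

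### 2.2 Benchmark and Regret

Let $\mu_k(n)=\min\{\ell_{L,k},M_k(n)\}$, which is nonincreasing in $n$. Training on the first $N\le T_k$ requests of cluster $k$ and then using the better model costs
$$J_k(N)=N(\ell_{L,k}+c)+(T_k-N)\mu_k(N).$$
Fix minimizers $N_k^\star$ and put $J^\star=\sum_kJ_k(N_k^\star)$. The regret $\mathrm{Reg}(T)$ is the expected sum of the learner's mean losses, minus $J^\star$.

We use two immediate facts.

1. A trajectory with $N$ updates on cluster $k$ has total mean loss at least $J_k(N)$ there. Hence every trajectory has total mean loss at least $J^\star$.
2. For $\tau_k\le N<T_k$ we have $J_k(N+1)-J_k(N)\ge c$. Hence $N_k^\star\le\min\{\tau_k,T_k\}$.

The updates available before convergence therefore split into a useful part and an unused part:
$$B^\star=\sum_{k}N_k^\star,\qquad U=\sum_k\big(\min\{\tau_k,T_k\}-N_k^\star\big).$$

Hidden constants may depend on $c$ but not on the curves. This is the reading under which the term $O(B^\star)$ in (1) has content, since $B^\star\le\sum_k\tau_k$.

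## 3 LOWER BOUND

We first rule out (1), and then consider a learner that is given a bound on $B^\star$. The proofs are in Appendix A.

### 3.1 Impossibility of Adapting to $B^\star$

Suppose that $q$ clusters each need $s$ updates to match the large model, and that at most one improves further. Testing a cluster costs at least $cs$. Missing the good cluster costs a constant for each of its requests.

**Theorem 1.** *Let $s\ge1$ and $1\le q\le K$ be integers with $H:=\lfloor T/q\rfloor\ge(4+8c)s$. There are linear-then-flat instances $\mathcal I_0,\dots,\mathcal I_q$, all with slope $1/(2s)$, $B^\star\le2s$ and $U\le qs$, such that $B^\star(\mathcal I_0)=0$ and every algorithm satisfies*
$$\frac{\mathrm{Reg}_{\mathcal I_0}(T)}{cqs}+\frac4H\max_{1\le k\le q}\mathrm{Reg}_{\mathcal I_k}(T)\ge1. \tag{3}$$
*This holds for any common i.i.d. noise law, including zero noise.*

**Corollary 2 (The claimed bound is false).** *Fix $c>0$. Take $K=q=1$ and $s=\lceil T^{3/4}\rceil$, and let $T\to\infty$.*

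*(a) The parameters $\omega=\lceil T^{2/3}\rceil$ and $\lambda=T^{-1/6}$ satisfy (2) on both $\mathcal I_0$ and $\mathcal I_1$, but no algorithm satisfies (1) on both.*

*(b) For every choice of $\omega$ and $\lambda$, the source's algorithm has regret at least $(1/4-o(1))T$ on $\mathcal I_1$.*

By part (b), even tuning the source's algorithm to the instance cannot rescue (1), unless $\omega=\Omega(T)$ makes the bound trivial.

The source's argument breaks in its Lemma 2. That lemma charges each round spent waiting for an update with a single marginal improvement $M(n)-M(n+1)$. However, a learner in state $n$ trails the trained oracle by $N^\star-n$ updates, and the gap between their small models is the whole difference $M(n)-M(N^\star)$.

### 3.2 Budgeted Minimax Lower Bound

Let $\mathcal C_{\le B}$ be the class of instances with $B^\star\le B$. The source's Theorem 2 states a lower bound of $\Omega(\sqrt{KT}+B)$ for this class. The true rate can be larger, because the learner must also find the cluster that deserves the budget.

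**Theorem 3.** *Let $K\le T$, let $2\le B\le T/(4+8c)$ be an integer, and let the noise be independent standard Gaussian. Every algorithm, even one that knows $B$, satisfies*
$$\sup_{\mathcal I\in\mathcal C_{\le B}}\mathrm{Reg}_{\mathcal I}(T)=\Omega\big(\sqrt{KT}+\min\{KB,\sqrt{BT}\}\big).$$

## 4 ALGORITHM

Our algorithms separate training from serving. The small model is frozen whenever it is compared with the large one, so sample averages suffice for all estimation.

**Algorithm 1: Train, then serve** (one copy for each cluster $k$)

> **Input:** horizon $T$ and integer window $\omega\ge1$. Set $\eta=\sqrt{8\log T/\omega}$.
>
> 1. Play $F$ in consecutive blocks of $\omega$ requests. Let $\bar Y_j$ be the average validation value in block $j$.
> 2. Stop training after the first block $j\ge2$ with $\bar Y_{j-1}-\bar Y_j\le\eta$.
> 3. Serve all remaining requests by the rule of Section 4.3.

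### 4.1 Convergence Detection

The stopping test requires progress over one window to exceed the noise:
$$M_k(n-1)-M_k(n)>2\eta/\omega\qquad\text{for all }k\text{ and }1\le n\le\tau_k. \tag{4}$$
Linearity is not needed.

The source's assumptions imply (4). Indeed, $\varepsilon_\omega=C\eta/2$, so (2) gives $2\alpha_k\omega\ge\alpha_k(\omega+1)>2C\eta$, which suffices when $C\ge2$. The source leaves $C$ unspecified, but its concentration step needs $C\ge2$: under standard Gaussian noise, the prediction from its older window has variance at least $28/\omega$.

### 4.2 Budgeted Adaptation

When (4) is not available, we replace the test with one of two schedules, again run separately on each cluster.

- *Fixed budget $b$.* Play $F$ on the first $b$ requests and serve the rest.
- *Fixed rate $p\in(0,1]$.* Divide the cluster's requests into epochs of lengths $1,2,4,\dots$. In the epoch of length $2^j$, play $F$ on the first $\lfloor p2^j\rfloor$ requests and serve the rest with a fresh run of the serving rule.

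### 4.3 Confidence-based Serving

A run of the serving rule uses only its own observations. It tries $L$ and $m$ once each. After that, a model with $i$ observations and average observed loss $\widehat\ell$ has index
$$\widehat\ell-2\sqrt{\log T/i},$$
and the model with the smaller index is played.

### 4.4 Regret Analysis

**Theorem 4 (Corrected instance-adaptive bound).** *Under (4), Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le13\sqrt{KT\log T}+(1+c)\,(U+3K\omega+2).$$

*Proof sketch.* With high probability, the number of updates on cluster $k$ lies between $\min\{\tau_k,T_k\}$ and $\min\{\tau_k,T_k\}+3\omega$. The learner then never trails the oracle, and each surplus update costs at most $1+c$. What remains is a stationary two-armed bandit. Appendix B gives the complete proof. □

Algorithm 1 thus attains (1) under the source's assumptions whenever $U=O(B^\star+K\omega+\sqrt{KT})$. For example, $U=0$ if the oracle trains every cluster to convergence.

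The order of the term $U$ cannot be improved in general. On the pair in Corollary 2(a), Theorem 4 gives regret $O(T^{3/4})$, and all terms other than $U$ are $o(T^{3/4})$. By (3), every algorithm has regret $\Omega(T^{3/4})$ on one of these two instances.

**Theorem 5 (Budgeted bounds).** *The following hold without linearity and without (4).*

*(a) With a fixed integer budget $b\ge\max_kN_k^\star$,*
$$\mathrm{Reg}(T)\le13\sqrt{KT\log T}+(1+c)Kb.$$

*(b) With a fixed rate $p\in(0,1]$,*
$$\mathrm{Reg}(T)\le45\sqrt{KT\log T}+2(1+c)pT+2B^\star/p.$$

Given an integer $1\le B\le T$, use $b=B$ if $KB\le\sqrt{BT}$, and use $p=\sqrt{B/T}$ otherwise. The regret on $\mathcal C_{\le B}$ is then
$$O\big(\sqrt{KT\log T}+\min\{KB,\sqrt{BT}\}\big),$$
which matches Theorem 3 up to the logarithmic factor.

## 5 CONCLUSION

The oracle's training budget cannot control regret in the way (1) asserts, because the oracle never pays to learn that training is useless. Charging for the unused part of the learning curve gives a valid bound of the same form. Its proof needs no regression, elliptical potential or analysis of random waiting times. When only a bound $B$ on the oracle's budget is known, the optimal adaptation term is $\min\{KB,\sqrt{BT}\}$.

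## A LOWER BOUND PROOFS

Both appendices use the sub-Gaussian Azuma–Hoeffding inequality in the following form. Select a subsequence of the loss observations, or of the validation observations, deciding whether to include each one before seeing it. Let $Z_i$ be the noise in the $i$-th selected observation, with $Z_i=0$ if there is none. For fixed weights $w_1,\dots,w_n$ and $x>0$,
$$\mathbb P\Big(\Big|\sum_iw_iZ_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_iw_i^2}\Big). \tag{5}$$

### A.1 Proof of Theorem 1

*Proof.* Let the requests cycle through clusters $1,\dots,q$, so that each receives at least $H$ requests. For every cluster $j$, set
$$\ell_{L,j}=\frac12,\qquad M_j(n)=1-\frac{\min\{n,\tau_j\}}{2s}.$$
In $\mathcal I_0$, every $\tau_j$ equals $s$. The instance $\mathcal I_k$ differs only in having $\tau_k=2s$.

**The oracle.** On a cluster with $\tau_j=s$, the small model never beats the large one, so $N_j^\star=0$. Hence $B^\star(\mathcal I_0)=0$ and $J^\star(\mathcal I_0)=T/2$. In $\mathcal I_k$, making $2s$ updates on cluster $k$ shows that
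$$J^\star(\mathcal I_k)\le\frac T2+2cs-\frac{H-2s}{2}\le\frac T2-\frac H4.$$
A total below $T/2$ requires more than $s$ updates on cluster $k$, so $s<N_k^\star\le2s$. Thus all the instances have $B^\star\le2s$ and $U\le qs$.

**The learner.** Let $A_k$ be the event that cluster $k$ receives more than $s$ updates. Run the algorithm on $\mathcal I_0$ and $\mathcal I_k$ with the same noise and internal randomness. The runs agree up to and including the decision to make update $s+1$ on cluster $k$. Therefore $A_k$ has the same probability $\pi_k$ in both.

In $\mathcal I_0$, every action has mean loss at least $1/2$, and an update has mean loss $1/2+c$. Hence
$$\mathrm{Reg}_{\mathcal I_0}(T)\ge cs\sum_{k=1}^q\pi_k.$$
In $\mathcal I_k$, the total mean loss is at least $T/2$ outside $A_k$, and at least $J^\star$ on $A_k$. Hence
$$\mathrm{Reg}_{\mathcal I_k}(T)\ge(1-\pi_k)H/4.$$
The left side of (3) is therefore at least $\frac1q\sum_k\pi_k+\max_k(1-\pi_k)\ge1$. □

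### A.2 Proof of Corollary 2

*Proof.* Theorem 1 applies for large $T$, with $H=T$ and slope $\alpha=1/(2s)$.

**(a)** We have $\varepsilon_\omega=\widetilde O(T^{-1/3})$ and $\alpha(\omega+1)=\Theta(T^{-1/12})$, so (2) holds for large $T$. The bound (1) would give regret $O(T^{2/3})$ on $\mathcal I_0$ and $O(T^{3/4})$ on $\mathcal I_1$. The left side of (3) would then tend to zero, a contradiction.

**(b)** In state $n\ge2$, the source's algorithm fine-tunes with probability at most $[\widehat\alpha_n+r_n]_+/c$, regardless of its detector. Here $\widehat\alpha_n$ is the least-squares estimate of $\alpha$ from the validation values, and
$$r_n=\sqrt{2\log(2T^2)/Q_n},\qquad Q_n=\sum_i(i-\bar i)^2\ge\frac{n(n^2-1)}{12}\ge\frac{n^3}{16}.$$
The sum runs over the observed states, whose average is $\bar i$. The bound holds whether or not state $0$ is included.

For $n\le s$, the error $\widehat\alpha_n-\alpha$ is a weighted sum of noises whose squared weights total $1/Q_n$. By (5), with probability at least $1-1/T$, we have $|\widehat\alpha_n-\alpha|\le r_n$ at all visited states $2\le n\le s$. On this event, the update probability in every state $n\in[s/2,s]$ is at most
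$$\bar p=\frac{\alpha+2r_{\lceil s/2\rceil}}c=O(1/s).$$

Let $X$ count the updates made in rounds whose update probability is at most $\bar p$. Then $\mathbb EX\le T\bar p$. On the event above, making more than $s$ updates requires $X\ge s/2$. Markov's inequality gives
$$\pi_1\le\frac1T+\frac{2T\bar p}s=O(T^{-1/2}).$$
The claim follows from $\mathrm{Reg}_{\mathcal I_1}(T)\ge(1-\pi_1)T/4$. □

### A.3 Proof of Theorem 3

*Proof.* It suffices to obtain each of the two terms separately.

**Adaptation term.** Put $\kappa=4+8c$, $s=\lfloor B/2\rfloor$ and $q=\min\{K,\lfloor\sqrt{T/(\kappa B)}\rfloor\}$. Then $s,q\ge1$ and
$$H\ge\frac T{2q}\ge\frac{\kappa qB}2\ge\kappa qs.$$
So Theorem 1 applies, and its instances lie in $\mathcal C_{\le B}$. One of the two terms in (3) is at least $1/2$. Some instance therefore has regret at least
$$\min\{cqs/2,\;H/8\}=cqs/2=\Omega\big(\min\{KB,\sqrt{BT}\}\big).$$

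**Serving term.** This is the standard two-point testing argument, applied to each cluster. Let the requests cycle through all $K$ clusters, and put $h=\lceil T/K\rceil\le 2T/K$ and $\Delta=1/(2\sqrt h)$. Take $\ell_{L,k}=1/2$ and $M_k\equiv1/2+\sigma_k\Delta$, with independent uniform signs $\sigma_k$. Then $B^\star=0$.

Each request from cluster $k$ yields at most one observation of $M_k$. By the chain rule, the laws of the history under two sign vectors differing only at $k$ have KL divergence at most $h(2\Delta)^2/2=1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$.

Every round has nonnegative regret. A round on cluster $k$ has regret at least $\Delta$ if the learner plays $m$ when $\sigma_k=1$, or does not play $m$ when $\sigma_k=-1$. These two error probabilities sum to at least $1/2$. Averaging over the signs gives regret at least $T\Delta/4\ge\sqrt{KT}/12$. □

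## B UPPER BOUND PROOFS

Clusters with $T_k=0$ contribute nothing and are ignored.

### B.1 Convergence Detection Analysis

**Lemma 1 (Stopping point).** *Assume (4), and let $S_k$ be the number of updates Algorithm 1 makes on cluster $k$. With probability at least $1-2/T$,*
$$\min\{\tau_k,T_k\}\le S_k\le\min\{\tau_k,T_k\}+3\omega.$$

*Proof.* The noise in $\bar Y_{j-1}-\bar Y_j$ has squared weights totaling $2/\omega$. By (5), its absolute value exceeds $\eta$ with probability at most $2/T^2$. There are at most $T$ tests, so with probability at least $1-2/T$ all of them have noise at most $\eta$ in absolute value. Assume this event.

If $j\omega\le\tau_k$, the noiseless difference exceeds $2\eta$ by (4), so training continues. If $j=\lceil\tau_k/\omega\rceil+2$, both blocks lie on the flat part. The noiseless difference is then zero, so training stops. Hence training ends between updates $\tau_k$ and $\tau_k+3\omega$, unless the requests run out first, in which case $S_k=T_k$. □

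### B.2 Confidence-based Serving Analysis

**Lemma 2 (Serving regret).** *Fix $1\le h\le T$. Consider a run of the serving rule on at most $h$ requests of cluster $k$, with the small model frozen in a possibly random state $n$. The expected sum of its mean losses in excess of $\mu_k(n)$ is at most $13\sqrt{h\log T}$.*

*Proof.* By (5), except with probability $4h/T^2$, each model's average after $i$ observations is within $2\sqrt{\log T/i}$ of its mean, for all $i\le h$ reached in the run. The exceptional event contributes at most $4h^2/T^2\le4$.

Outside that event, the better model's index is at most $\mu_k(n)$. So the worse model can be chosen after $i\ge1$ observations only if its excess loss is at most $4\sqrt{\log T/i}$. Its first use costs at most $1$. The expected total is at most
$$4+1+\sum_{i=1}^h4\sqrt{\log T/i}\le5+8\sqrt{h\log T}\le13\sqrt{h\log T}.\qquad\square$$

### B.3 Proof of Theorem 4

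*Proof.* The loss on cluster $k$ equals $J_k(S_k)$ plus the excess loss of one serving run. Lemma 2 and $\sum_k\sqrt{T_k}\le\sqrt{KT}$ give
$$\mathrm{Reg}(T)\le13\sqrt{KT\log T}+\sum_k\mathbb E\big[J_k(S_k)-J_k(N_k^\star)\big]. \tag{6}$$
For $N\le S\le T_k$, monotonicity of $\mu_k$ gives
$$\begin{aligned}J_k(S)-J_k(N)&=(S-N)\big(\ell_{L,k}+c-\mu_k(N)\big)+(T_k-S)\big(\mu_k(S)-\mu_k(N)\big)\\&\le(1+c)(S-N).\end{aligned} \tag{7}$$

On the event of Lemma 1 we have $S_k\ge N_k^\star$, so (7) bounds the $k$-th difference in (6) by
$$(1+c)\big(\min\{\tau_k,T_k\}-N_k^\star+3\omega\big).$$
The complementary event has probability at most $2/T$, and on it the difference is at most $(1+c)T_k$. Summing over $k$ bounds the sum in (6) by $(1+c)(U+3K\omega+2)$. □

### B.4 Proof of Theorem 5

*Proof.* **(a)** Here $S_k=\min\{b,T_k\}\ge N_k^\star$. Apply (6) and (7), neither of which uses (4).

**(b)** Since $J_k(N_k^\star)\ge T_k\mu_k(N_k^\star)$, it suffices to compare each round on cluster $k$ with $\mu_k(N_k^\star)$. The epoch of length $2^j$ begins only if $2^j\le T_k$. The excess loss has three parts.

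**Training.** There are at most $\sum_{2^j\le T_k}p2^j\le2pT_k$ updates, each with excess at most $1+c$.

**Lag.** In an epoch with $p2^j\ge N_k^\star$, serving takes place in a state $n\ge N_k^\star$, so $\mu_k(n)\le\mu_k(N_k^\star)$. The other epochs have total length at most $2N_k^\star/p$, and in them $\mu_k(n)-\mu_k(N_k^\star)\le1$.

**Serving.** By Lemma 2, the serving runs have total expected excess over their respective values $\mu_k(n)$ of at most
$$\sum_{2^j\le T_k}13\sqrt{2^j\log T}\le\frac{13}{1-2^{-1/2}}\sqrt{T_k\log T}\le45\sqrt{T_k\log T}.$$

Adding the three parts and summing over clusters proves the bound. □
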